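# Controllability and short-horizon online control of linear systems with state and input constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online convex optimization algorithm of Nonhoff and Müller assumes that any two admissible states of a constrained linear system are joined by a feasible trajectory of known length $\mu$, which is also its prediction horizon. We determine when this assumption holds, how hard it is to check, and whether $\mu$ is needed. For polytopic constraints, we give a necessary and sufficient condition on the faces of the state constraint set. Deciding it is PSPACE-complete, already for box constraints or a single input, and $\mu$ is exponential in the worst case. For convex quadratic constraints, the question is undecidable. Nevertheless, a controller that looks at most $n$ steps ahead, $n$ being the state dimension, reaches the origin within a multiple of the minimum time that does not depend on $\mu$. It yields dynamic regret linear in the path length on every controllable system for which sublinear regret is possible from all initial states.

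## I. INTRODUCTION

Online convex optimization (OCO) [2] deals with decisions that must be made before their cost is known. When the decisions are the inputs of a dynamical system, it leads to controllers that follow changing objectives with little computation per time step [3]–[5]. Their performance is measured by regret, the cost accumulated in excess of a benchmark.

Hard state and input constraints were brought into this framework in [1], and for disturbance-action policies in [6]. The algorithm in [1] has dynamic regret linear in the path length of the optimal setpoints. It requires *controllability under constraints*: every admissible state can be steered to every other one in $\mu$ steps without violating the constraints. The number $\mu$ must be known and serves as the prediction horizon. No test for the assumption is given, and [1, Remark 6] asks whether the horizon can be shortened. Later schemes based on reference governors [7], [8] do without $\mu$, but they need strictly feasible setpoints and an initial state that is admissible for a fixed linear feedback.

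Constrained controllability is also a classical question in its own right. Spectral tests exist for input constraints [9], and for state constraints under additional conditions on the system and the constraint set [10], [11]. A related notion for polytopes in continuous time is studied in [12]. On the computational side, point-to-point reachability with polytopic inputs is at least as hard as the Positivity problem for linear recurrences [13], and verifying control invariance of a polytope is coNP-complete [14]. To our knowledge, the property assumed in [1] has not been characterized and was not known to be decidable.

This work characterizes it, determines its complexity, and answers the question of [1, Remark 6]. The controller rests on two observations. Choosing the center of the admissible inputs for $k$ steps produces a state that contains, as a convex component of weight $(m+1)^{-k}$, the endpoint of *every* feasible trajectory of length $k$. Once the origin is such a component, its weight can be increased geometrically. The exponential loss from not planning therefore costs only a constant factor in time.

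The second observation is a scaling argument of the kind used in [15], [16]. Following faces of a polytope along trajectories is familiar from the study of matrix products [17]. Hooper's theorem [18] and the encoding of tapes by real numbers were used for saturated systems in [19].

Section II describes the setting and Section III the algorithm. The regret bound is stated in Section IV and the controllability results in Section V. Section VI gives examples and Section VII concludes. The proofs are in the appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $C_i$ the $i$-th row of a matrix $C$, and $\Pi_{\mathcal S}$ the projection onto $\mathcal S$. The relative interior of $F$ is $\operatorname{ri}F$. Faces of a polytope are nonempty, and a face is proper if it is not the whole polytope. The components of $s\in\mathbb R^n\times\mathbb R^m$ are $s^x$ and $s^u$.

## II. SETTING

We study the system
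$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathcal X\subset\mathbb R^n,\quad u_t\in\mathcal U\subset\mathbb R^m. \tag{1}$$

**Assumption 1.** The sets $\mathcal X$ and $\mathcal U$ are compact and convex, and the origin is an interior point of each.

A trajectory is *feasible* if it satisfies (1), including the constraints. The admissible inputs at $x\in\mathcal X$ form the set
$$\mathcal U(x)=\{u\in\mathcal U: Ax+Bu\in\mathcal X\}.$$
For $u\in\mathcal U(x)$, we call $y=Ax+Bu$ a *successor* of $x$, and $x$ a *predecessor* of $y$. The set $\mathcal X$ is *control invariant* if each of its states has a successor.

**Definition 2** ([1, Assumption 5]). System (1) is *controllable under constraints* if there is a $\mu$ such that, for all $x,y\in\mathcal X$, some feasible trajectory leads from $x$ to $y$ in exactly $\mu$ steps. The smallest such number is $\mu^*$.

We do not assume this property. Let $\tau(x)\in\mathbb N\cup\{\infty\}$ be the minimum length of a feasible trajectory from $x$ to the origin, so that $\tau(x)\le\mu^*$. The following condition is necessary for Definition 2, because $\mathcal X$ has interior points.

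**Assumption 3.** The pair $(A,B)$ satisfies the Kalman rank condition.

Hence, there are $\nu\le n$ and matrices $W_0,\dots,W_{\nu-1}$ with $\sum_jA^{\nu-1-j}BW_j=I$. In $\nu$ steps, the inputs $W_jy$ steer $0$ to $y$, and the inputs $-W_jA^\nu y$ steer $y$ to $0$. Both trajectories are linear in $y$. By Assumption 1, we can fix $r\in(0,1)$ such that
$$\text{both trajectories are feasible for all } y\in r\mathcal X\cup(-r\mathcal X). \tag{2}$$

At each time $t\in\{0,\dots,T\}$, the controller applies $u_t$ and then learns a cost function $L_t$. Let $\mathcal S\subset\mathcal X\times\mathcal U$ be a polytope of steady states, $s^x=As^x+Bs^u$, that contains the origin. For polytopic constraints, $\mathcal S$ may consist of all feasible steady states.

**Assumption 4.** Each $L_t$ is differentiable, $G$-Lipschitz on $\mathcal X\times\mathcal U$, and $\alpha$-strongly convex and $l$-smooth on $\mathcal S$.

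With $s_t^*=\arg\min_{\mathcal S}L_t$, the dynamic regret and the path length are
$$\mathcal R=\sum_{t=0}^T\big(L_t(x_t,u_t)-L_t(s_t^*)\big),\qquad P=\sum_{t=1}^T\|s_t^*-s_{t-1}^*\|. \tag{3}$$
We write $D$ for the diameter of $\mathcal X\times\mathcal U$ and set $\tau_{\mathcal S}=\sup_{s\in\mathcal S}\tau(s^x)$.

**Remark 5.** The benchmark in (3) is that of [7], [8]. For the tracking costs of [1], $s_t^*$ minimizes $L_t$ over all of $\mathcal X\times\mathcal U$, so (3) also bounds the regret against the optimal trajectory in hindsight. In contrast to [1], we allow economic costs and setpoints on the boundary of $\mathcal X$, and we place no bound on $\|A\|$.

## III. ALGORITHM

Suppose that $\mathcal X$ is control invariant. For each $x\in\mathcal X$, choose a *central input* $\kappa(x)\in\mathcal U(x)$, meaning that
$$\kappa(x)\in\tfrac1{m+1}\,u+\tfrac m{m+1}\,\mathcal U(x)\qquad\text{for all }u\in\mathcal U(x). \tag{4}$$
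Such an input exists by the Minkowski–Radon theorem [20, §34]: a compact convex set $C$ of dimension $d$ with centroid $c$ satisfies $c-C\subset d\,(C-c)$. Thus, the centroid of $\mathcal U(x)$ is central. For $m=1$, it is the midpoint of an interval. If $\mathcal U(x)=\{u:Cu\le d\}$, then (4) reads
$$(m+1)C_i\kappa(x)\le md_i+\min_{u\in\mathcal U(x)}C_iu\quad\text{for all }i,$$
so a central input is found by linear programs in $m$ variables (compare [21]).

Algorithm 1 steers a state to the origin. It outputs one input per time step and maintains the resulting state $\xi$.

> **Algorithm 1** ($\mathrm{STEER}(x)$)
>
> Set $\xi=x$ and $\varepsilon=1$.
>
> *Stage 1.* While $\xi\notin(1-\varepsilon)\mathcal X$:
> - Output $\kappa(\xi)$.
> - Set $\xi\leftarrow A\xi+B\kappa(\xi)$ and $\varepsilon\leftarrow\varepsilon/(m+1)$.
>
> *Stage 2.* While $\varepsilon<1$:
> - Set $\zeta_0=\xi/(1-\varepsilon)$ and predict $\zeta_{j+1}=A\zeta_j+B\kappa(\zeta_j)$ for $0\le j<\nu$.
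> - Set $\varepsilon'=\min\{1,(1+r)\varepsilon\}$.
> - Output $(1-\varepsilon)\kappa(\zeta_j)-(\varepsilon'-\varepsilon)W_j\zeta_\nu$ for $0\le j<\nu$.
> - Set $\xi\leftarrow(1-\varepsilon')\zeta_\nu$ and $\varepsilon\leftarrow\varepsilon'$.

The prediction horizon is $\nu\le n$, and no optimization over several time steps occurs.

To follow a moving setpoint, we use a convex combination of two input sequences, as in [1]. One of them holds a steady state, and the other is generated by Algorithm 1. For $p,v\in\mathcal S$, the weight of the second sequence is
$$\lambda(p,v)=\min\big\{\lambda\in[0,1]:\ p=(1-\lambda)s+\lambda a,\ \ v=(1-\lambda)s+\lambda b,\ \ s,a,b\in\mathcal S\big\}. \tag{5}$$
This is a linear program in $\lambda$, $(1-\lambda)s$, $\lambda a$ and $\lambda b$, and $\lambda=1$ is always feasible. Its value is a continuous piecewise affine function of $(p,v)\in\mathcal S\times\mathcal S$. It therefore has a Lipschitz constant $H$ that depends only on $\mathcal S$.

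> **Algorithm 2** (Short-horizon online gradient descent)
>
> Set $v_0=0$. Whenever $L_t$ is revealed, set $v_{t+1}=\Pi_{\mathcal S}\big(v_t-\tfrac1l\nabla L_t(v_t)\big)$.
>
> Apply the outputs of $\mathrm{STEER}(x_0)$ and set $p=0$. Then repeat the following *epoch*:
> 1. At the current time $t$, solve (5) for $(p,v_t)$ to obtain $\lambda,s,a,b$.
> 2. Let $\tilde u$ run through the outputs of $\mathrm{STEER}(a^x)$, followed by $rW_0b^x,\dots,rW_{\nu-1}b^x$. For each of them, apply $(1-\lambda)s^u+\lambda\tilde u$.
> 3. Set $p\leftarrow(1-\lambda)s+\lambda rb$.

Neither algorithm uses $\mu^*$, $\tau$, $T$ or $P$.

## IV. REGRET ANALYSIS

Our first result compares Algorithm 1 with time-optimal control and bounds the regret of Algorithm 2. Let
$$K=1+\nu\left\lceil\frac{\ln(m+1)}{\ln(1+r)}\right\rceil,\qquad q=e^{-\alpha/(2l)}.$$

**Theorem 6.** Let Assumptions 1, 3 and 4 hold. In (i) and (ii), let $\mathcal X$ be control invariant.

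(i) If $\tau(x)<\infty$, then $\mathrm{STEER}(x)$ generates a feasible trajectory from $x$ to the origin of length at most $K\tau(x)$.

(ii) If $\tau(x_0)$ and $\tau_{\mathcal S}$ are finite, then Algorithm 2 satisfies the constraints at all times, and
$$\mathcal R\le GDK\,\tau(x_0)+\frac{G}{1-q}\Big(1+2(K\tau_{\mathcal S}+\nu)\big(1+\tfrac{DH}r\big)\Big)(D+P). \tag{6}$$

(iii) Let $r\mathcal X$ contain the ball of radius $\rho>0$ about the origin, and let $L_t(x,u)=\|x\|^2+\|u\|^2$ for all $t$. Then every feasible trajectory from $x_0$ has
$$\mathcal R\ge\rho^2\min\{T+1,\ \tau(x_0)-\nu\}.$$

Theorem 6 answers the question of [1, Remark 6]. Under the assumptions made there, the horizon can be reduced from $\mu$ to the controllability index of $(A,B)$, and every initial state in $\mathcal X$ is still allowed.

The dependence on $\mu$ also improves. In [1], the coefficient of the path length contains the factor $\mu^2\|(B\ \cdots\ A^{\mu-1}B)\|$, whereas (6) is at most linear in $\mu^*$. If the setpoints keep a margin as in [1], say $s^x\in(1-\delta)\mathcal X$ on $\mathcal S$, then $\tau_{\mathcal S}\le\nu\lceil\ln(1/\delta)/\ln(1+r)\rceil$ by Lemma 11 below. In this case $\mu^*$ enters only through the additive term $\tau(x_0)$, which is unavoidable by (iii).

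Finiteness of $\tau$ on $\mathcal X$ implies control invariance. It also implies $\tau_{\mathcal S}<\infty$, since $\tau_{\mathcal S}$ is attained at a vertex of $\mathcal S$. Parts (ii) and (iii) therefore give a dichotomy.

**Corollary 7.** Let Assumptions 1 and 3 hold. If $\tau$ is finite on $\mathcal X$, then Algorithm 2 achieves $\mathcal R=O(1+P)$ from each initial state, for all costs satisfying Assumption 4. Otherwise, there is an initial state from which every controller violates the constraints or has linear regret for a constant quadratic cost.

## V. CONTROLLABILITY ANALYSIS

We now determine when Definition 2 holds, and which case of Corollary 7 applies. Let $\mathcal X$ be a polytope and $F$ a face. If every vertex of $\mathcal X$ has a successor, let $\varphi_+(F)$ be the smallest face containing all successors of states in $F$. If every vertex has a predecessor, define $\varphi_-(F)$ in the same way with predecessors. We say that $\varphi_\pm$ *has a cycle* if $\varphi_\pm^k(F)=F$ for some proper face $F$ and some $k\ge1$.

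**Theorem 8.** Let $\mathcal X$ and $\mathcal U$ be polytopes satisfying Assumption 1. The following are equivalent.

(a) System (1) is controllable under constraints.

(b) For all $x,y\in\mathcal X$, there is a feasible trajectory of some length from $x$ to $y$.

(c) Assumption 3 holds, every vertex of $\mathcal X$ has a successor and a predecessor, and neither $\varphi_+$ nor $\varphi_-$ has a cycle.

Moreover, under Assumption 3, $\tau$ is finite on $\mathcal X$ if and only if every vertex has a successor and $\varphi_+$ has no cycle.

Condition (c) is a finite test, but it may involve exponentially many faces. The next result shows that this difficulty is inherent. For rational data of encoding length $E$ that satisfy Assumptions 1 and 3, consider two questions.

- **(Q1)** Is system (1) controllable under constraints?
- **(Q2)** Is $\tau$ finite on $\mathcal X$? By Corollary 7, this asks whether regret $O(1+P)$ is attainable from every initial state.

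**Theorem 9.**

(i) For polytopes given by linear inequalities, (Q1) and (Q2) are PSPACE-complete. They are solvable in polynomial time for fixed $n$. They remain PSPACE-hard if $\mathcal X$ is known to be control invariant and reachable from the origin, and in addition either

- (A) $\mathcal X=[-1,1]^n$, $\mathcal U=[-1,1]^m$, $A^2=0$, and $A,B$ have integer entries of modulus at most $4$; or
- (B) $m=1$, $\mathcal U=[-1,1]$, and the system is a chain of unit delays.

(ii) For polytopes, $\mu^*\le2^{\operatorname{poly}(E)}$ whenever $\mu^*$ exists. There are $c>0$ and systems of type (A), of arbitrarily large dimension, with $2^{cn}\le\mu^*<\infty$.

(iii) If $\mathcal X$ is given by convex quadratic inequalities and $\mathcal U$ is a box, then (Q1) and (Q2) are undecidable, and $\mu^*$ has no computable upper bound in terms of $E$.

Consequently, no rank or eigenvalue test running in polynomial time covers polytopic constraints unless P = PSPACE. Neither answer has efficiently verifiable certificates of polynomial size unless NP = PSPACE.

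The hardness is separate from that of checking invariance [14]. It arises on the boundary of $\mathcal X$, since interior states of a control invariant set can always be steered to the origin by Lemma 11.

## VI. EXAMPLES

We give two examples that can be evaluated exactly. First, let
$$x_{t+1}=a\begin{pmatrix}0&-1\\1&0\end{pmatrix}x_t+u_t,\qquad\mathcal X=\mathcal U=[-1,1]^2,\qquad1<a\le2.$$
For $a=2$, the rank condition holds, all states have successors and predecessors, and no proper face is mapped into itself. However, $\varphi_+$ permutes the four edges cyclically, so the system is not controllable under constraints.

For $a<2$, each state has an interior successor and has the origin as a predecessor. Hence, condition (c) holds. The smallest attainable value of $\|x_{t+1}\|_\infty$ is $\max\{a\|x_t\|_\infty-1,0\}$. Therefore, $\tau(x)$ is the least $k$ with $\|x\|_\infty\le\sum_{i=1}^ka^{-i}$, and
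$$\mu^*\ge\log_a\frac1{2-a}.$$
The horizon required in [1] diverges as $a\to2$. In contrast, we may take $\nu=1$ and $r=1/2$, so that $K=4$ for all $a$. Feasible steady states satisfy $\|s^x\|_\infty\le(1+a)/(1+a^2)$, which gives $\tau_{\mathcal S}\le2$.

Second, the systems constructed for Theorem 9(ii) have $m=O(n)$ and admit $\nu=1$ and $r=1/4$. The horizon required in [1] is exponential in $n$. Algorithm 1 looks one step ahead and is time-optimal up to a factor $O(\log n)$.

## VII. CONCLUSION

Controllability under polytopic constraints is characterized by the rank condition and two maps on the faces of the state constraint set. Checking it is PSPACE-complete, and the problem becomes undecidable for convex quadratic constraints. An online controller nevertheless needs neither the controllability horizon nor predictions of that length.

Two questions remain open. We do not know the best possible factor $K$ for a given prediction horizon. Moreover, the analysis assumes an exact model, and disturbances would require a robust counterpart of the central input.

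## APPENDIX

We begin with auxiliary results. Convex combinations of feasible trajectories are feasible, and a trajectory may wait at the origin. Hence, if finitely many states can be steered to the origin within $k$ steps, then so can their convex hull. The same holds for reachability from the origin, and for the existence of successors or predecessors.

**Lemma 10.** Let $\mathcal X$ be control invariant and $\xi_{k+1}=A\xi_k+B\kappa(\xi_k)$. Every feasible trajectory $(y_k)$ with $y_0=\xi_0$ satisfies
$$\xi_k\in\varepsilon_ky_k+(1-\varepsilon_k)\mathcal X,\qquad\varepsilon_k=(m+1)^{-k}.$$

*Proof.* The case $k=0$ is trivial. Suppose that $\xi_k=\varepsilon_ky_k+(1-\varepsilon_k)z$ with $z\in\mathcal X$, and let $z'$ be a successor of $z$. Then $\varepsilon_ky_{k+1}+(1-\varepsilon_k)z'$ is a successor of $\xi_k$. Applying (4) to the corresponding input gives
$$\xi_{k+1}\in\tfrac1{m+1}\big(\varepsilon_ky_{k+1}+(1-\varepsilon_k)z'\big)+\tfrac m{m+1}\mathcal X\subset\varepsilon_{k+1}y_{k+1}+(1-\varepsilon_{k+1})\mathcal X.\qquad\blacksquare$$

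**Lemma 11.** Let Assumptions 1 and 3 hold, and let $\xi\in(1-\varepsilon)\mathcal X$ with $0<\varepsilon\le1$. If every state has a successor, then Stage 2, started with $(\xi,\varepsilon)$, reaches the origin along a feasible trajectory of length
$$\nu\left\lceil\frac{\ln(1/\varepsilon)}{\ln(1+r)}\right\rceil.$$
If every state has a predecessor, then a feasible trajectory of the same length leads from the origin to $\xi$.

*Proof.* Let $\varepsilon<1$ and consider one pass of the loop. The point $y=-\frac{\varepsilon'-\varepsilon}{\varepsilon}\zeta_\nu$ lies in $-r\mathcal X$. The pass combines the trajectory $(\zeta_j)$, with weight $1-\varepsilon$, and the trajectory from $0$ to $y$ in (2), with weight $\varepsilon$. The result is feasible, starts at $\xi$, and ends at
$$(1-\varepsilon)\zeta_\nu+\varepsilon y=(1-\varepsilon')\zeta_\nu.$$
Each pass multiplies $\varepsilon$ by $1+r$ until it reaches $1$, at which point the state is zero.

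For the second claim, take a feasible trajectory of length $\nu$ that ends at $\xi/(1-\varepsilon)$, and call its initial state $\zeta$. Combine it, with the same weights, with the trajectory from $-\frac{\varepsilon'-\varepsilon}{\varepsilon}\zeta$ to $0$ in (2). The result leads from $(1-\varepsilon')\zeta$ to $\xi$. Now repeat the argument backward in time. $\blacksquare$

**Lemma 12.** Let $\mathcal X$ be a polytope whose vertices all have successors, and let $F$ be a face. Then every $x\in\operatorname{ri}F$ has a successor in $\operatorname{ri}\varphi_+(F)$. The analogous statement holds for predecessors and $\varphi_-$.

*Proof.* The successors of states in $F$ form a nonempty convex set. Let $y'$ lie in its relative interior, and let $y\in F$ be a predecessor of $y'$. Any inequality of $\mathcal X$ that is active at $y'$ is active on this whole set. Thus, $y'\in\operatorname{ri}\varphi_+(F)$.

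Since $x\in\operatorname{ri}F$, we can write $x=\varepsilon y+(1-\varepsilon)z$ with $z\in F$ and $0<\varepsilon<1$. Let $z'\in\varphi_+(F)$ be a successor of $z$. Then $\varepsilon y'+(1-\varepsilon)z'$ is a successor of $x$ in $\operatorname{ri}\varphi_+(F)$. The proof for predecessors is identical. $\blacksquare$

### A. Proof of Theorem 6

(i) Apply Lemma 10 to a time-optimal trajectory from $x$ to the origin. It shows that Stage 1 stops after $k\le\tau(x)$ steps, with $\varepsilon=(m+1)^{-k}$. By Lemma 11, the total length is
$$k+\nu\left\lceil\frac{k\ln(m+1)}{\ln(1+r)}\right\rceil\le Kk.$$

(ii) Let $e_t=\|v_t-s_t^*\|$. A projected gradient step of size $1/l$ satisfies $\|v_{t+1}-s_t^*\|\le qe_t$ [22, Theorem 3.10]. Hence, $e_{t+1}\le qe_t+\|s_{t+1}^*-s_t^*\|$, and
$$\sum_{t=0}^Te_t\le\frac{D+P}{1-q},\qquad V:=\sum_{t=0}^{T-1}\|v_{t+1}-v_t\|\le2\sum_{t=0}^Te_t. \tag{7}$$

Let the epochs start at $t_0<t_1<\cdots$, with values $p_k$ and $\lambda_k$. By (i), $t_0\le K\tau(x_0)$ and $x_{t_0}=0=p_0^x$. Each epoch lasts at most $M=K\tau_{\mathcal S}+\nu$ steps.

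Suppose that $x_{t_k}=p_k^x$. During epoch $k$, we then have
$$(x_t,u_t)=(1-\lambda_k)s+\lambda_k\tilde z_t, \tag{8}$$
where $\tilde z_t$ is a feasible state-input trajectory from $a^x$ through the origin to $rb^x$. Thus, the constraints hold and the epoch ends at $p_{k+1}^x$. Moreover, $p_{k+1}\in\mathcal S$ because $0\in\mathcal S$. By induction, the closed loop is feasible.

Put $\lambda'=(1-r)\lambda_k$. Then $p_{k+1}=(1-\lambda')s'$, where $s'$ is a convex combination of $s$ and $b$, and $v_{t_k}=(1-\lambda')s'+\lambda'b$. Taking $a=0$ in (5) shows that $\lambda(p_{k+1},v_{t_k})\le\lambda'$. Together with $\lambda(0,0)=0$, this gives
$$\lambda_0\le H\|v_{t_0}-v_0\|,\qquad\lambda_{k+1}\le(1-r)\lambda_k+H\|v_{t_{k+1}}-v_{t_k}\|.$$
Summing over the epochs that start by time $T$ yields $\sum_k\lambda_k\le HV/r$.

By (5) and (8), every time $t$ in epoch $k$ satisfies
$$\|(x_t,u_t)-s_t^*\|\le\lambda_kD+\|v_{t_k}-v_t\|+e_t.$$
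Before $t_0$, this distance is at most $D$. Therefore,
$$\mathcal R\le G\Big(Dt_0+M\big(\tfrac{DH}r+1\big)V+\sum_{t=0}^Te_t\Big),$$
and (7) gives (6).

(iii) Here $s_t^*=0$. If $\|x_t\|\le\rho$, then $\tau(x_0)\le t+\nu$ by (2). Hence, each time $t<\tau(x_0)-\nu$ contributes at least $\rho^2$ to $\mathcal R$. $\blacksquare$

### B. Proof of Theorem 8

We prove the last statement first. If $\tau$ is finite, then every vertex has a successor. The faces of a cycle of $\varphi_+$ would form a subset of the boundary that no feasible trajectory can leave. Hence, there is no cycle.

Conversely, suppose that all vertices have successors and that there is no cycle. Let $N$ be the number of proper faces. Since the origin is its own successor, $\varphi_+(\mathcal X)=\mathcal X$. Thus, $\varphi_+^N(F)=\mathcal X$ for every face $F$. By Lemma 12, each vertex can be steered to the interior of $\mathcal X$ in $N$ steps, and by Lemma 11 from there to the origin. By convexity, $\tau$ is bounded on $\mathcal X$.

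The same argument applies backward in time. Under Assumption 3, all states are reachable from the origin if and only if all vertices have predecessors and $\varphi_-$ has no cycle. The required time is then bounded on $\mathcal X$.

Clearly, (a) implies (b). Statement (b) implies Assumption 3, and then (c) by the above. Under (c), we can steer $x$ to the origin, wait there, and continue to $y$, with a total length independent of $x$ and $y$. This is (a). $\blacksquare$

### C. Proof of Theorem 9(i)

*Membership.* Write $\mathcal X=\{x:Cx\le d\}$ with $c_x$ nonzero rows, so that $d>0$. For an index set $I$, let
$$F_I=\{x\in\mathcal X:C_ix=d_i\text{ for all }i\in I\}.$$
Enumerate all $I$, and check by linear programming that each nonempty $F_I$ contains a state with a successor. This holds exactly when every vertex has one.

In that case $\varphi_+(F_I)=F_J$, where $J$ consists of the indices $j$ with
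$$\min\{C_j(Ax+Bu):x\in F_I,\ u\in\mathcal U(x)\}=d_j.$$
Thus, $J$ is computable from $I$ in polynomial time. There is no cycle if and only if $2^{c_x}$ iterations lead from each face to $J=\emptyset$. This check stores only index sets and a counter. The map $\varphi_-$ is treated in the same way, so (Q1) and (Q2) are in PSPACE by Theorem 8.

Every face equals $F_I$ for some $I$ with $|I|\le n$. Hence, $(c_x+1)^n$ starting sets and iterations suffice, which is polynomial for fixed $n$.

*A PSPACE-hard problem.* Consider a circuit of NAND gates that computes a map $f$ on $k$-bit strings and a flag marking some strings as halting. Call it *mortal* if every orbit of $f$ contains a halting string.

Mortality is PSPACE-hard. To see this, take a deterministic polynomial-space machine that halts on a given input. Encode its configurations by $k/2$ bits, and let final configurations and invalid codes be fixed points. Add a counter of $k/2$ bits. The map $f$ advances the machine and the counter, except that at the largest counter value it resets them to the initial configuration and zero. A string is halting if the counter is at its largest value and the configuration is accepting. Every orbit is eventually reset, so the circuit is mortal exactly when the machine accepts.

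We reduce mortality to both questions. In each construction, $\mathcal X$ is control invariant and reachable from the origin in a fixed number of steps. Thus, Assumption 3 holds and (Q1) and (Q2) have the same answer.

*Type (A).* Use register states $a_0,\dots,a_k$. A signal in $\{\pm1\}$ is read as true if it equals $a_0$. The NAND of two signals $y,z$ is then the majority of
$$(\ell_1,\ell_2,\ell_3)=(-y,-z,a_0).$$
Extend the circuit by two output gates for each register. On non-halting strings, both carry the next value of the register, which for $a_0$ is "true". On halting strings, they carry opposite values.

Introduce one input $w$ per gate. For each gate, introduce three further states, one for each pair $1\le i<j\le3$, with dynamics
$$e^+=2(\ell_i+\ell_j-w)+v. \tag{9}$$
Here, arguments of the gate that are themselves gates are represented by their inputs $w$. If $w_i',w_i''$ represent the two output gates of register $i$, set
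$$a_i^+=w_i'+w_i''+v. \tag{10}$$
Each equation in (9) and (10) has its own additional input $v$. All states and inputs range over $[-1,1]$. The matrix $A$ maps registers to the states $e$ and maps those to zero, so the system is of type (A). From the origin, any state is reached in one step by setting all $w$ to zero and choosing the inputs $v$.

Suppose that $\ell_1,\ell_2,\ell_3\in\{\pm1\}$ have majority $\sigma$. For two of them equal to $\sigma$, (9) requires $|2\sigma-w|\le1$, which forces $w=\sigma$. Conversely, $w=\sigma$ gives $|\ell_i+\ell_j-w|=1$ for all three pairs, and (9) can be satisfied. By induction over the gates, registers in $\{\pm1\}$ force the inputs $w$ to evaluate the circuit, and this evaluation is admissible.

On a non-halting string, (10) reads $a_i^+=2\sigma+v$, where $\sigma$ is the next register value. This forces $a_i^+=\sigma$. On a halting string, (10) allows all registers to be set to zero, after which the zero input leads to the origin.

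Thus, every vertex has a successor, and all vertices can reach the origin exactly when the circuit is mortal.

*Type (B).* Let the circuit have $g$ gates in topological order, with true encoded as $+1$ and all outputs located at gates. The *marker* is the word consisting of $g$ symbols $+1$ followed by $-1$. A *frame* consists of the $g$ gate values followed by the marker, and has length $\ell=2g+1$.

A sequence of signs $(u_t)$ is *in phase* $j\in\{0,\dots,\ell-1\}$ at time $t$ if markers end at times $t-j-1$ and $t-j-1-\ell$. The phase is unique if it exists. Otherwise, two markers would end between $1$ and $g$ steps apart, and the $-1$ of the earlier one would coincide with a $+1$ of the later one.

The following rule prescribes $u_t$.

- In phase $j<g$, it is the value of gate $j+1$. Earlier gates are read from the current frame. The inputs of the circuit are read from the gates holding $f$ in the preceding frame.
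- In phase $j\ge g$, it is symbol $j-g+1$ of the marker, provided that the last $j-g$ symbols are the beginning of a marker and the current frame does not signal halting.

In all other cases, the rule is undefined. While it is defined, the phase advances cyclically and successive complete frames evaluate the circuit along an orbit. Hence, some history lets the rule run forever if and only if the circuit is not mortal.

Split the cases according to the values of the two gate arguments and of $u_{t-1}$, and discard inconsistent ones. This gives $O(g)$ *patterns* $\pi$. Each consists of a set of lags $I_\pi\subset\{1,\dots,3\ell-1\}$ with $1\in I_\pi$, required signs $\pi_i$, and an output $\sigma_\pi$. No sequence matches two patterns at once, so any two require opposite signs at some lag. Impose the linear inequalities
$$1-\sigma_\pi u_t\le2d_\pi(t),\qquad d_\pi(t)=\sum_{i\in I_\pi}(1-\pi_iu_{t-i}). \tag{11}$$
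For inputs in $[-1,1]$, (11) forces $u_t=\sigma_\pi$ if $d_\pi(t)=0$, and it is void if $d_\pi(t)\ge1$. At most one pattern has $d_\pi(t)<1$.

Let the state consist of the last $n=3\ell$ inputs. Let $\mathcal X$ be the set of windows in $[-1,1]^n$ that satisfy every instance of (11) whose variables lie in the window. The origin is an interior point. Any $y\in\mathcal X$ is reached from the origin by shifting in its entries. Indeed, an instance of (11) that does not lie within $y$ has a zero at one of its lags and is void.

From any state, apply $\sigma_\pi$ if some pattern has $d_\pi(t)<1$, and apply $0$ otherwise. This is always feasible. Once $0$ is applied, it is applied forever, since $1\in I_\pi$ for all $\pi$. The state then reaches the origin. If $0$ is never applied, the window consists of signs after $n$ steps, and the rule runs forever. Thus, $\tau$ is finite if the circuit is mortal.

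If the circuit is not mortal, write down the frames of a non-halting orbit. A sufficiently late window lies in $\mathcal X$, and (11) forces all subsequent inputs. The origin is never reached. $\blacksquare$

### D. Proof of Theorem 9(ii)

Suppose that $\mu^*$ exists. The number of proper faces satisfies $N\le2^E$. For a given vertex, minimize $\beta\ge0$ over the feasible trajectories of length $N$ that end in $\beta\mathcal X$. By the proof of Theorem 8, the optimal value is less than $1$.

This linear program has encoding length polynomial in $N$ and $E$, and hence so does its optimal value [23, Chapter 10]. Therefore,
$$\ln\frac1{1-\beta}\le\operatorname{poly}(N,E).$$
The matrices $W_j$ can be chosen with polynomial encoding length, and the vertices of $\mathcal X$ have polynomial encoding length. Thus, (2) holds with some $r\ge2^{-\operatorname{poly}(E)}$. Lemma 11 now gives $\tau\le2^{\operatorname{poly}(E)}$ at every vertex, and hence on $\mathcal X$. The same bound holds for the time needed to reach a state from the origin. The sum of the two bounds is an upper bound on $\mu^*$.

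For the lower bound, apply construction (A) to a $k$-bit counter that halts at its largest value. This circuit is mortal and has $O(k)$ gates, so $n,m=O(k)$. From a vertex encoding zero, the registers remain in $\{\pm1\}$ for $2^k-1$ steps. Hence, $\mu^*\ge2^k$. The inputs $v$ enter through an identity matrix and $\|Ax\|_\infty\le4\|x\|_\infty$, which justifies the values $\nu=1$ and $r=1/4$ in Section VI. $\blacksquare$

### E. Proof of Theorem 9(iii)

A deterministic Turing machine is *mortal* if it halts from every configuration, with arbitrary contents of its two-way infinite tape. Mortality is undecidable [18]. By compactness of the configuration space, the running times of a mortal machine are uniformly bounded.

*Encoding by affine maps.* Number the machine states by integers, let the alphabet be $\{0,\dots,Q-1\}$, and put $\beta=4Q$. Encode a half-tape $(a_0,a_1,\dots)$ by
$$\sum_{i\ge0}a_i\beta^{-i}\in[a_0,a_0+\tfrac14].$$
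A configuration becomes a point $y\in\mathbb R^3$, whose entries are the machine state, the left half-tape, and the right half-tape beginning with the scanned symbol.

Let $c=(c_1,c_2,c_3)$ range over the triples of state, left symbol and scanned symbol at which the machine does not halt. If it then writes $b$ and enters state $s$, set
$$f_c(y)=\begin{cases}\big(s,\ b+y_2/\beta,\ \beta(y_3-c_3)\big)&\text{for a right move},\\[2pt]\big(s,\ \beta(y_2-c_2),\ c_2+(b+y_3-c_3)/\beta\big)&\text{for a left move}.\end{cases}$$
Call $y\mapsto f_c(y)$ an *exact step* if $\|y-c\|_\infty\le1/4$, and a *loose step* if $\|y-c\|_\infty<1/2$. Each $y$ admits at most one loose step. A non-halting run gives an infinite sequence of exact steps.

Conversely, $k$ consecutive loose steps give a run of length $k$. To see this, decode a real number $\eta$ recursively. If $|\eta-a|<1/2$ for a symbol $a$, set
$$\operatorname{dec}(\eta)=\big(a,\operatorname{dec}(\beta(\eta-a))\big).$$
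Otherwise, let $\operatorname{dec}(\eta)$ be the zero sequence. Then $\operatorname{dec}(b+\eta/\beta)=(b,\operatorname{dec}(\eta))$ for every symbol $b$ and $|\eta|<Q$. Hence, a loose step acts on the decoded half-tapes exactly as the machine does.

*Encoding by convex constraints.* Choose an integer $R\ge1$ that bounds $\|y\|^2$ and $\|f_c(y)\|^2$ over all loose steps. For $\xi=(y,z)\in\mathbb R^3\times\mathbb R$, define
$$\Delta(\xi)=z-\|y\|^2,\qquad\mathcal Y=\{\xi:\|y\|^2\le z\le2R\},\qquad\xi^\circ=(0,R).$$
Let $h_{c,1},\dots,h_{c,6}$ be the affine functions $\frac14\pm(y_i-c_i)$. Choose an integer $R'$ with $|h_{c,j}|\le R'-2$ on $\mathcal Y$.

Let $\mathcal X$ consist of all $(\xi,\xi',p)$ such that $\xi,\xi'\in\mathcal Y$, $h_{c,j}(y)\le p_{c,j}\le R'$ for all $c,j$, and
$$\Delta(\xi')+2\|y'-f_c(y)\|^2\le K_1\sum_{j=1}^6\big(h_{c,j}(y)^2-p_{c,j}^2\big)+K_2\Delta(\xi)\qquad\text{for all }c. \tag{12}$$
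Here $K_1=16\Lambda$, where the positive integer $\Lambda$ bounds all left-hand sides on $\mathcal Y\times\mathcal Y$. The left-hand side of (12) minus its right-hand side equals
$$z'-K_2z+\|y'-2f_c(y)\|^2+K_1\sum_jp_{c,j}^2+\Big[K_2\|y\|^2-2\|f_c(y)\|^2-K_1\sum_jh_{c,j}(y)^2\Big].$$
Choose the integer $K_2$ so large that every bracket is convex and $K_2R>\Lambda+6K_1R'^2$. Then $\mathcal X$ is compact and given by convex quadratic inequalities, and (12) holds strictly whenever $\xi=\xi^\circ$. All constants are computable from the machine.

The dynamics are $(\xi,\xi',p)^+=(\xi',u)$. Let $\mathcal U$ be a box whose interior contains all pairs $(\xi',p)$ occurring in $\mathcal X$. Let $p^\circ$ have all entries equal to $R'-1$. Then $x^\circ=(\xi^\circ,\xi^\circ,p^\circ)$ is an interior steady state with an interior input. After translating it to the origin, Assumptions 1 and 3 hold. Every state $(\xi,\xi',p)$ is reached from $x^\circ$ in two steps, through $(\xi^\circ,\xi,p^\circ)$.

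*Mortal machines.* Let $\xi$ be the second component of the current state, and choose $p_{c,j}=\max\{h_{c,j}(y),0\}$. The right-hand side of (12) is then nonnegative. If $\|y-c\|_\infty\ge1/2$, then some $h_{c,j}(y)\le-1/4$. In this case the right-hand side is at least $\Lambda$, and the inequality for $c$ is void.

If $y$ admits a loose step with index $c$, we may therefore choose $\xi'=(f_c(y),\|f_c(y)\|^2)$, for which the remaining left-hand side is zero. If it admits none, we may choose $\xi'=\xi^\circ$ and reach $x^\circ$ one step later. The number of consecutive loose steps is uniformly bounded. Hence, (Q1) and (Q2) both have a positive answer.

*Machines that are not mortal.* Let $y$ encode a non-halting configuration, put $\xi=(y,\|y\|^2)$, and start at $(\xi^\circ,\xi,p^\circ)$. For the index $c$ of the exact step, we have $p_{c,j}\ge h_{c,j}(y)\ge0$ and $\Delta(\xi)=0$. The right-hand side of (12) is therefore nonpositive, which forces $y'=f_c(y)$ and $\Delta(\xi')=0$.

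By induction, the second component has $\Delta=0$ at all times. Since $\Delta(\xi^\circ)=R$, the state $x^\circ$ is never reached, and both answers are negative.

This proves undecidability. For a given $\mu$, Definition 2 is a first-order statement over the reals and hence decidable by Tarski's theorem. A computable bound on $\mu^*$ would therefore decide (Q1), so no such bound exists. $\blacksquare$

## REFERENCES

[1] M. Nonhoff and M. A. Müller, "An online convex optimization algorithm for controlling linear systems with state and input constraints," in *Proc. American Control Conference*, 2021. arXiv:2005.11308.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[3] Y. Li, X. Chen, and N. Li, "Online optimal control with linear dynamics and predictions: Algorithms and regret analysis," in *Proc. NeurIPS*, 2019.

[4] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, and K. Singh, "Online control with adversarial disturbances," in *Proc. ICML*, 2019.

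[5] M. Nonhoff and M. A. Müller, "Online gradient descent for linear dynamical systems," in *Proc. IFAC World Congress*, 2020.

[6] Y. Li, S. Das, and N. Li, "Online optimal control with affine constraints," in *Proc. AAAI*, 2021.

[7] M. Nonhoff, J. Köhler, and M. A. Müller, "Online convex optimization for constrained control of linear systems using a reference governor," in *Proc. IFAC World Congress*, 2023.

[8] M. Nonhoff, M. T. Al Torshan, and M. A. Müller, "Robust control of constrained linear systems using online convex optimization and a reference governor," arXiv:2601.23160.

[9] E. D. Sontag, "An algebraic approach to bounded controllability of linear systems," *Int. J. Control*, vol. 39, 1984.

[10] M. D. Kaba and M. K. Camlibel, "A characterization of controllability for discrete-time linear systems with convex constraints," arXiv:1812.01648.

[11] J. Eising and M. K. Camlibel, "A geometric approach to convex processes: From reachability to stabilizability," arXiv:2106.05128.

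[12] M. K. Helwa and P. E. Caines, "In-block controllability of affine systems on polytopes," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[13] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell, "On the decidability of reachability in linear time-invariant systems," in *Proc. HSCC*, 2019.

[14] M. E. Villanueva and B. Houska, "Verifying control invariance of H-polytopes is coNP-complete," arXiv:2610.36773.

[15] A. Boccia, L. Grüne, and K. Worthmann, "Stability and feasibility of state constrained MPC without stabilizing terminal constraints," *Systems & Control Letters*, vol. 72, 2014.

[16] M. Schulze Darup and M. Cannon, "On the computation of λ-contractive sets for linear constrained systems," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[17] J. C. Lagarias and Y. Wang, "The finiteness conjecture for the generalized spectral radius of a set of matrices," *Linear Algebra Appl.*, vol. 214, 1995.

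[18] P. K. Hooper, "The undecidability of the Turing machine immortality problem," *J. Symbolic Logic*, vol. 31, 1966.

[19] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. Syst. Sci.*, vol. 62, 2001.

[20] T. Bonnesen and W. Fenchel, *Theorie der konvexen Körper*. Springer, 1934.

[21] A. Belloni and R. M. Freund, "On the symmetry function of a convex set," *Math. Programming*, vol. 111, 2008.

[22] S. Bubeck, "Convex optimization: Algorithms and complexity," *Found. Trends Machine Learning*, vol. 8, 2015.

[23] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.
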